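\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{condition}[thm]{Condition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{expl}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title[A short convergence proof for cutters]{A short convergence proof for the extrapolated block-iterative method for finding a common fixed point of cutters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given finitely many continuous cutters on a Euclidean space, the extrapolated block-iterative method seeks a point which all of them fix. Censor, Reem and Zaknoon proved its convergence in two cases: when the weights of each cutter have an infinite sum and the solution set has an interior point, and when the weights satisfy an intermittency condition. We prove both theorems by one short argument, which applies an elementary estimate twice, first at a solution and then at a cluster point of the iterates. The argument also shows that the iterates converge for all weights, and that infinite sums alone force the limit to be a solution.
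\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background:}
Let $T_1,\ldots,T_m$ be operators on a finite-dimensional real Hilbert space $X$. The common fixed point problem asks for a point of the set
\[
F:=\bigcap_{i=1}^m\Fix(T_i),
\]
which is assumed to be nonempty. A block-iterative method moves from $x^k$ towards an average of the points $T_i(x^k)$, with weights $w_k(i)$ and a relaxation parameter $\lambda_k$. Aharoni and Censor \cite{AC} treated orthogonal projections, with $\lambda_k$ in a compact subinterval of $(0,2)$, and obtained convergence to a point of $F$ whenever $\sum_k w_k(i)=\infty$ for all $i$. Censor, Reem and Zaknoon \cite{CRZ22} extended this result to continuous cutters, a class which contains every firmly nonexpansive operator having a fixed point.

In extrapolated methods, such as that of Pierra \cite{Pierra}, the upper bound on $\lambda_k$ depends on the iterate and can be arbitrarily large. Two convergence theorems for such a method are the main results of \cite{CRZ}. The first one \cite[Theorem 4.15]{CRZ} adds to the divergence condition the assumption that $F$ has an interior point. (According to \cite[Section 4]{CRZ22}, it goes back to the thesis \cite{Zaknoon}.) The second one \cite[Theorem 4.16]{CRZ} assumes instead that each cutter receives a substantial weight at bounded intervals. Extrapolated methods are also studied, under various conditions on the weights, in \cite{BKRZ}, \cite[Theorem 9.35]{CC}, \cite[Section 6]{Combettes} and \cite{Kiwiel}.

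The two theorems have separate proofs in \cite{CRZ}. The first invokes the convergence of sequences which are Fej\'er monotone with respect to a set having interior points. The second follows the iterates through windows of bounded length, extracts a limit of the weights, and distinguishes between bounded and unbounded extrapolation. The estimates behind them are developed with the help of Pierra's product space. Window arguments are standard and can be written more briefly (see \cite{BKRZ} and, for a recent instance, \cite{CNR}), but the hypotheses of the first theorem provide no such windows.

\subsection{Contribution:}
We give a single proof of both theorems. It consists of Lemma \ref{lem:step} and the three steps of the proof of Theorem \ref{thm:main}, and the only facts it takes from outside are the Cauchy--Schwarz inequality and the Bolzano--Weierstrass theorem. It needs no product space, no convergence theorem for Fej\'er monotone sequences, no window argument and no limit of weights or of relaxation parameters. It uses neither the interior point nor the intermittency, and so it yields the conclusion of \cite{AC} in the extrapolated setting.

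Several ingredients are known. The decrease estimate in Step 1 is essentially \cite[Corollary 3.4(i)]{BKRZ} and \cite[Proposition 3.8]{CRZ}, and Step 3 is the argument of \cite[Proposition 4.11]{CRZ}. The idea of sorting the operators according to whether they fix a cluster point, and of controlling those which do not by the decrease of the distance to a solution, comes from the theory without extrapolation \cite{AC,CRZ22}; see also \cite{BB,EKN}. Inequalities with summable errors are the basic tool of quasi-Fej\'er analysis \cite{Combettes}. What we add is Step 2: near a cluster point, the estimate of Step 1 holds again with a different constant, however large $\lambda_k$ is, and a truncation turns this local fact into convergence. Our claim concerns this proof. We have not determined how far the stronger statement can also be extracted from the general frameworks of \cite{CC,Kiwiel}.

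\subsection{Paper layout:}
Section \ref{sec:Prelim} fixes the notation, and Section \ref{sec:Estimate} contains the estimate. The algorithm and the proof of its convergence are in Section \ref{sec:Convergence}. Section \ref{sec:Conclusion} has some closing comments.

\section{Preliminaries}\label{sec:Prelim}

Throughout, $X$ is a real Hilbert space, $I:=\{1,\ldots,m\}$, and $B[z,\rho]$ is the closed ball of radius $\rho$ about $z$. An operator $T:X\to X$ is a \emph{cutter} if its fixed point set $\Fix(T)$ is nonempty and
\[
\langle x-T(x),q-T(x)\rangle\leq 0\qquad\text{for all }x\in X\text{ and }q\in\Fix(T).
\]
The notion is from \cite{BC,Combettes} and the name is from \cite{CC}. For operators $T_i:X\to X$, $i\in I$, we write $F_i:=\Fix(T_i)$ and
\[
r_i(x):=T_i(x)-x.
\]
If $T_i$ is a cutter, then its defining inequality reads
\begin{equation}\label{eq:cutter}
\langle r_i(x),x-q\rangle\leq-\|r_i(x)\|^2\qquad\text{for all }x\in X\text{ and }q\in F_i.
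\end{equation}

A \emph{weight function} is a map $w:I\to[0,1]$ whose values sum to $1$. For such $w$ we put $r_w(x):=\sum_{i\in I}w(i)r_i(x)$ and
\begin{equation}\label{eq:L}
L(x,w):=\begin{cases}
\dfrac{\sum_{i\in I}w(i)\|r_i(x)\|^2}{\|r_w(x)\|^2}, & \text{if }r_w(x)\neq0,\\[2mm]
1, & \text{if }r_w(x)=0.
\end{cases}
\end{equation}
Since $\|\cdot\|^2$ is convex, $L(x,w)\geq1$.

\section{An estimate related to cutters}\label{sec:Estimate}

The hypothesis of the following lemma is \eqref{eq:cutter} with the coefficient $-1$ replaced by an arbitrary number. This allows us to apply it at points which are not common fixed points.

\begin{lem}\label{lem:step}
Suppose that $x,z\in X$ and $c\in\R$ satisfy
\begin{equation}\label{eq:c}
\langle r_i(x),x-z\rangle\leq c\|r_i(x)\|^2\qquad\text{for all }i\in I.
\end{equation}
Let $w$ be a weight function, $\tau\in(0,1]$ and $0\leq\lambda\leq(2-\tau)L(x,w)$. Put $x^+:=x+\lambda r_w(x)$ and $e:=\lambda\sum_{i\in I}w(i)\|r_i(x)\|^2$. Then
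\[
\|x^+-z\|^2\leq\|x-z\|^2+(2c+2-\tau)e.
\]
\end{lem}

\begin{proof}
In both cases of \eqref{eq:L} we have $\lambda L(x,w)\|r_w(x)\|^2\leq e$, and hence
\[
\|x^+-x\|^2=\lambda^2\|r_w(x)\|^2\leq(2-\tau)e.
\]
Multiplying \eqref{eq:c} by $\lambda w(i)$ and summing over $i$ gives $\langle x^+-x,x-z\rangle\leq ce$. Now insert these two bounds into the identity
\[
\|x^+-z\|^2=\|x-z\|^2+2\langle x^+-x,x-z\rangle+\|x^+-x\|^2.\qedhere
\]
\end{proof}

\section{The extrapolated algorithm and the convergence theorem}\label{sec:Convergence}

The algorithm and the two conditions below are Algorithm 4.1 and Conditions 4.4 and 4.5 of \cite{CRZ}, in the present notation.

\begin{algorithm}\label{alg}\leavevmode

\noindent\textbf{Input:} Cutters $T_i:X\to X$, $i\in I$, with $F:=\bigcap_{i\in I}F_i\neq\emptyset$, a point $x^0\in X$, and numbers $\tau_1,\tau_2\in(0,1]$.

\noindent\textbf{Iterative step:} For $k=0,1,2,\ldots$, take a weight function $w_k$ and a number $\lambda_k\in[\tau_1,(2-\tau_2)L(x^k,w_k)]$, and set
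\[
x^{k+1}:=x^k+\lambda_k\sum_{i\in I}w_k(i)\bigl(T_i(x^k)-x^k\bigr).
\]
\end{algorithm}

\begin{condition}\label{cond:sum}
The series $\sum_{k=0}^\infty w_k(i)$ diverges for each $i\in I$.
\end{condition}

\begin{condition}\label{cond:window}
For some $s\in\N$ and $\alpha>0$, and for each $i\in I$, every set of $s$ consecutive nonnegative integers contains a $k$ with $w_k(i)\geq\alpha$.
\end{condition}

\begin{thm}\label{thm:main}
Suppose that $X$ is finite-dimensional and that the cutters $T_i$ are continuous. Then every sequence $\{x^k\}_{k=0}^\infty$ generated by Algorithm \ref{alg} converges. Its limit belongs to $F_i$ for each $i\in I$ such that $\sum_{k=0}^\infty w_k(i)=\infty$.
\end{thm}

\begin{proof}
Put $e_k:=\lambda_k\sum_{i\in I}w_k(i)\|r_i(x^k)\|^2\geq0$.

\medskip
\noindent\textbf{Step 1: The estimate at a solution.}
Fix $q\in F$. By \eqref{eq:cutter}, Lemma \ref{lem:step} applies with $z=q$, $c=-1$ and $\tau=\tau_2$, and it gives
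\[
\|x^{k+1}-q\|^2\leq\|x^k-q\|^2-\tau_2e_k\qquad\text{for all }k.
\]
Hence $\sum_{k}e_k\leq\|x^0-q\|^2/\tau_2<\infty$. Moreover, the sequence is bounded, so it has a cluster point $x^*$.

\medskip
\noindent\textbf{Step 2: The estimate at the cluster point.}
Let $J:=\{i\in I\mid r_i(x^*)\neq0\}$. Since $J$ is finite and each $r_i$ is continuous, every sufficiently small $\rho>0$ satisfies
\begin{equation}\label{eq:rho}
\|r_i(x)\|\geq\rho\qquad\text{for all }i\in J\text{ and }x\in B[x^*,\rho].
\end{equation}
Fix such a $\rho$. For $x\in B[x^*,\rho]$, inequality \eqref{eq:c} holds with $z=x^*$ and $c=1$. Indeed, if $i\notin J$, then $x^*\in F_i$ and its left side is nonpositive by \eqref{eq:cutter}. If $i\in J$, then its left side is at most $\rho\|r_i(x)\|\leq\|r_i(x)\|^2$, by the Cauchy--Schwarz inequality and \eqref{eq:rho}.

Consequently, the numbers $u_k:=\min\{\|x^k-x^*\|^2,\rho^2\}$ satisfy
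\[
u_{k+1}\leq u_k+4e_k\qquad\text{for all }k.
\]
This follows from Lemma \ref{lem:step} if $x^k\in B[x^*,\rho]$, and from $u_{k+1}\leq\rho^2=u_k$ otherwise. By summation, for every $n$,
\[
\limsup_{k\to\infty}u_k\leq u_n+4\sum_{k=n}^\infty e_k.
\]
The right side tends to $0$ along a subsequence on which $x^n\to x^*$. Thus $u_k\to0$, that is, $x^k\to x^*$.

\medskip
\noindent\textbf{Step 3: Location of the limit.}
Suppose that $x^*\notin F_i$, so that $i\in J$. For all large $k$ we have $x^k\in B[x^*,\rho]$, and then \eqref{eq:rho} and $\lambda_k\geq\tau_1$ give $\tau_1\rho^2w_k(i)\leq e_k$. Therefore $\sum_kw_k(i)<\infty$.
\end{proof}

\begin{cor}[{\cite[Theorems 4.15 and 4.16]{CRZ}}]\label{cor:CRZ}
In the setting of Theorem \ref{thm:main}, the sequence $\{x^k\}_{k=0}^\infty$ converges to a point of $F$ in each of the following cases:
\begin{enumerate}[(i)]
\item Condition \ref{cond:sum} holds and $F$ has an interior point;
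\item Condition \ref{cond:window} holds.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}, Condition \ref{cond:sum} alone suffices. Condition \ref{cond:window} implies it, because then $\sum_{k=0}^{ps-1}w_k(i)\geq p\alpha$ for all $p\in\N$ and $i\in I$.
\end{proof}

The proof of both theorems is now complete. We end the section by examining the hypotheses.

\begin{rem}\label{rem:extensions}
Three of the assumptions are used only once, and can be relaxed accordingly.
\begin{enumerate}[(i)]
\item Continuity is used only for \eqref{eq:rho}. It is enough to assume that $r_i(y)=0$ whenever $y^n\to y$ and $r_i(y^n)\to0$. Indeed, if no $\rho>0$ were suitable for some $i\in J$, then there would be points $y^n\in B[x^*,1/n]$ with $\|r_i(y^n)\|<1/n$, and so $r_i(x^*)=0$, a contradiction.
\item The bound $\lambda_k\geq\tau_1$ is used only in Step 3. If it is replaced by $\lambda_k\geq0$, then the sequence still converges, and its limit is in $F_i$ whenever $\sum_k\lambda_kw_k(i)=\infty$.
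\item Finite dimension is used only to produce $x^*$. In any real Hilbert space, the conclusion holds for every generated sequence which has a cluster point in the norm topology. For statements of this type without extrapolation, see \cite{BB}.
\end{enumerate}
\end{rem}

\begin{expl}\label{ex:sharp}
No condition on the weights weaker than Condition \ref{cond:sum} ensures a limit in $F$ for all admissible data. Suppose that $\sum_kw_k(j)<\infty$ for some $j\in I$. On $X=\R$, let $T_j:=0$ and let the other cutters be the identity, so that $F=\{0\}$. With $x^0:=1$ and $\lambda_k:=\tau_1:=1/2$, the iterates converge to $\prod_{k=0}^\infty(1-w_k(j)/2)>0$.
\end{expl}

\section{Concluding remarks}\label{sec:Conclusion}

Without extrapolation, one can view $x^{k+1}$ as a convex combination of the points $x^k+\lambda_kr_i(x^k)$, the $i$-th of which is no farther than $x^k$ from any point of $F_i$. The latter property can fail once $\lambda_k>2$. Lemma \ref{lem:step} never looks at these points separately: it keeps $\lambda_k$ inside the quantity $e_k$ and measures the whole step against it. The squared distance to a solution decreases by at least $\tau_2e_k$, while near a cluster point the squared distance to that point increases by at most $4e_k$. This is why, in finite dimension, extrapolation requires no additional assumption on the weights or on the solution set.

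\end{document}
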